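# Brunn–Minkowski Inequalities for Optimal Mean–Covariance Bounds, with Applications in Probability and Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z(\phi)$ be the best lower bound on $E[\phi(X)]$ over all random vectors on $R^m$ with a given mean and with covariance matrix at most $\Gamma\succ0$. The distributions that determine this bound are discrete, and they change with $\phi$. We prove that $Z$ nevertheless behaves like a log-concave measure, in every dimension.

For arbitrary nonnegative functions, $Z$ satisfies the Prékopa–Leindler inequality. For arbitrary sets with a positive bound, it satisfies a sharp Ehrhard inequality, with Cantelli's function in place of the normal distribution function. For convex bodies with a positive bound, it satisfies a logarithmic Brunn–Minkowski inequality that needs no symmetry. If $X$ is also $\alpha$-unimodal about a known mode and the data are nondegenerate, the Brunn–Minkowski inequality holds with the optimal exponent $1/\alpha$ for convex sets that contain the mode in their interior.

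As a consequence, maximizing the worst-case expectation of a payoff that is jointly log-concave in the outcome and the decision is a convex problem. We extend this to several periods, and give a polynomial time algorithm for positive parts of concave piecewise linear payoffs. The Prékopa–Leindler inequality can fail if $X$ is required to be nonnegative, or if four moments are given.

## 1 Introduction.

Popescu and Bertsimas [15], [2] showed that many optimal bounds on probabilities and option prices can be computed by semidefinite and convex optimization, when first and second moments are known and the domain is $R^m$. In their work the event or payoff is fixed. In applications it usually depends on a decision, such as a capacity, a reserve or a strike. One then needs to know how the optimal bound varies with that decision.

For a known log-concave distribution, the answer comes from Brunn–Minkowski theory. We ask whether moments alone support such a theory.

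**(P1)** *Does the optimal multivariate Chebyshev bound satisfy a Brunn–Minkowski inequality, and what is its sharp form?*

**(P2)** *Does such an inequality persist when the distribution is known to be unimodal?*

**(F1)** *How does the lowest price consistent with given covariances depend on the terms of a contract whose payoff is neither convex nor concave?*

**(PF)** *Does Prékopa's theorem hold with the integral replaced by an optimal moment bound?*

**General Problem.** Fix $M\in R^m$ and $\Gamma\succ0$. For $\phi:R^m\to[0,\infty)$, let

$$
Z(\phi)=\inf\{E[\phi(X)]\ :\ E[X]=M,\ \operatorname{Cov}(X)\preceq\Gamma\}.\tag{1}
$$

For bounded $\phi$, requiring $\operatorname{Cov}(X)=\Gamma$ gives the same value. We write $Z(S)=Z(\chi_S)$, where $\chi_S$ is the indicator function of $S$.

Our main result answers **(PF)**. For $0<t<1$,

$$
\phi((1-t)x+ty)\ge\phi_0(x)^{1-t}\phi_1(y)^t\quad\forall x,y
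\qquad\Longrightarrow\qquad
Z(\phi)\ge Z(\phi_0)^{1-t}Z(\phi_1)^t.\tag{2}
$$

For the Lebesgue integral this is the inequality of Prékopa [16] and Leindler [11]. It cannot be applied to the distributions in (1) one at a time, since it fails for every discrete distribution with two or more atoms.

**Probability.** Sharp multivariate Chebyshev bounds were studied by Marshall and Olkin [13]. Vandenberghe, Boyd and Comanor [19] compute $Z(S)$ by semidefinite programming for sets defined by quadratic inequalities. Van Parys, Goulart and Kuhn [20] treat polytopes under unimodality.

The dependence on the set has been studied mainly through chance constraints $Z(S(\theta))\ge1-\varepsilon$. A single linear inequality gives a convex constraint (El Ghaoui, Oks and Oustry [7]; for unimodal distributions, Li, Jiang and Mathieu [12]). For several inequalities, Zymler, Kuhn and Rustem [22] give an essentially exact reformulation, which is bilinear in the decisions and certain scaling parameters.

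The closest earlier results are convexity theorems under other kinds of information. Hanasusanto et al. [9] treat right-hand side uncertainty with a conic support and a dispersion measure that is homogeneous of degree one. Xie and Ahmed [21] give further sufficient conditions, such as the presence of only one moment constraint. Shen and Jiang [18] treat Wasserstein balls around a log-concave distribution. These theorems concern the feasible region at a fixed risk level. The inequalities below compare different risk levels, and (2) applies to general payoffs.

The natural scale for probabilities turns out to be

$$
r(S)=\sqrt{\frac{Z(S)}{1-Z(S)}}.
$$

By Cantelli's inequality, a half-space whose boundary lies $b>0$ standard deviations beyond the mean has $r=b$. We prove that $r$ is concave under Minkowski combinations of sets with $r>0$. The Gaussian counterpart is the inequality of Ehrhard [6], extended to Borel sets by Borell [3]. We also prove an analogue of the logarithmic Brunn–Minkowski inequality proposed by Böröczky, Lutwak, Yang and Zhang [4]. For volume, that inequality fails for general nonsymmetric bodies.

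**Finance.** Digital options, spreads, butterflies and knock-out options have payoffs that are neither convex nor concave. These payoffs are, however, jointly log-concave in the prices, strikes and barriers. Inequality (2) passes this property to the optimal lower price bound, and it can be iterated over trading dates. As in the multi-asset bounds of [15], nonnegativity of prices is not imposed.

**Contributions.** The paper is organized as follows.

1. In Section 2 we describe the extremal distributions, and introduce a reweighting that maps each of them to a large family of feasible distributions.

2. In Section 3 we prove the Prékopa–Leindler inequality (2).

3. In Section 4 we prove the Ehrhard and logarithmic inequalities for Chebyshev bounds, and the Brunn–Minkowski inequality for unimodal distributions.

4. In Section 5 we treat several periods, give an efficient algorithm, and show by examples where the theory stops.

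## 2 Moment Bounds. Duality and Reweighting

Unless stated otherwise, we make an affine change of variables so that $M=0$ and $\Gamma=I$. A distribution is *feasible* if it has mean $0$ and covariance at most $I$. We write $|x|$ for the Euclidean norm and $h_K(a)=\sup_{x\in K}a'x$. A *convex body* is a compact convex set with nonempty interior.

### 2.1 Finite Support and Duality.

**Result 1 (Richter [17])** *If finitely many functions are integrable under a probability measure on $R^m$, then some finitely supported probability measure gives them the same expectations.*

We therefore take the infimum in (1) over finitely supported distributions. This does not change the value for Borel functions, and it defines $Z(\phi)$ for every $\phi:R^m\to[0,\infty)$. Unused covariance can be supplied by a symmetric distribution of arbitrarily small weight. This justifies the remark after (1).

**Result 2 (Duality, Isii [10])** *For every $\phi:R^m\to[0,\infty)$ there is a quadratic $q(x)=q(0)+l'x-x'Qx$ with $Q\succeq0$, $q\le\phi$ and $q(0)-\operatorname{tr}Q=Z(\phi)$.*

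We recall the argument in this form. Let $U(\mu,\Sigma)$ be the infimum of $E[\phi(X)]$ subject to $E[X]=\mu$ and $E[XX']\preceq\Sigma$. It is finite and convex on $\{\Sigma\succeq\mu\mu'\}$, and $(0,I)$ is an interior point. A subgradient gives

$$
U(\mu,\Sigma)\ge Z(\phi)+l'\mu-\operatorname{tr}Q(\Sigma-I).
$$

Here $Q\succeq0$, because $U$ is nonincreasing in $\Sigma$. It remains to use $\phi(x)\ge U(x,xx')$.

We need two approximation properties.

**(A)** *If $Z(\phi)>0$ and $\delta>0$, there are a strictly concave quadratic $\tilde q$ and a solid compact ellipsoid $K\subset\operatorname{int}\{\phi>0\}$ such that $0<\tilde q\le\phi$ on $K$ and $Z(\tilde q\chi_K)\ge Z(\phi)-\delta$.*

Indeed, take $\tilde q=q-\eta|x|^2$ and $K=\{\tilde q\ge\eta\}$ for a small $\eta>0$. Then $\tilde q\chi_K\ge\tilde q-\eta$, so $Z(\tilde q\chi_K)\ge Z(\phi)-(m+1)\eta$.

In particular, if $Z(S)>0$, then $Z(S)$ is the supremum of $Z(K)$ over convex bodies $K\subset\operatorname{int}S$. Hence $Z(S)=Z(\operatorname{int}S)$. Since $X=0$ is feasible, also $0\in\operatorname{int}S$.

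**(B)** *If $\phi_n\downarrow\phi$ pointwise, then $Z(\phi_n)\downarrow Z(\phi)$.*

This follows by exchanging two infima.

### 2.2 Extremal Distributions and Reweighting

**Lemma 1** *Let $\phi\ge0$ be bounded and lower semicontinuous, with $\phi(x)\to0$ as $|x|\to\infty$ and $Z(\phi)>0$. Then there are a finitely supported $X$ with mean $0$ and covariance $I$, and a quadratic*

$$
q(x)=A-|G(x-c)|^2,\qquad G=G'\succ0,
$$

*such that $q\le\phi$ everywhere, $q(X)=\phi(X)$, and $E[\phi(X)]=Z(\phi)$.*

**Proof:** The feasible Borel distributions form a weakly compact set. They are tight, the mean passes to limits by uniform integrability, and the covariance bound passes to limits by Fatou's lemma. By lower semicontinuity and Result 1, the infimum is attained by a finitely supported $X$.

Take $q$ from Result 2. If $Qv=0$ for some $v\ne0$, then $q\ge q(0)\ge Z(\phi)>0$ along one of the rays through $\pm v$. This contradicts $\phi\to0$, so $Q\succ0$, and we put $G=Q^{1/2}$. Finally,

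$$
Z(\phi)=E[\phi(X)]\ge E[q(X)]=q(0)-\operatorname{tr}(QE[XX'])\ge Z(\phi).
$$

Equality throughout gives $q(X)=\phi(X)$ and $E[XX']=I$. □

Whenever Lemma 1 is used, we write

$$
Y=G(X-c),\qquad \bar Y=E[Y],\qquad f=\phi(X)=A-|Y|^2,\qquad \omega=Y'GX=|Y|^2-Y'\bar Y.\tag{3}
$$

Note that $\nabla q(X)=-2GY$. All the inequalities of this paper come from the following construction.

**Lemma 2 (Reweighting)** *Let $X$ take the values $x_i$ with probabilities $p_i>0$, and have mean $0$ and covariance $I$. Let $\sigma\ge0$ be a function of $X$, not identically zero, with values $\sigma_i$. Then the distribution that puts mass $p_i\sigma_i^2/E[\sigma^2]$ on*

$$
x_i^\sigma=\frac{E[\sigma]\,x_i-E[\sigma X]}{\sigma_i}\qquad(\sigma_i>0)
$$

*is feasible.*

**Proof:** Put $s=E[\sigma]$ and $v=E[\sigma X]$. The new mean is proportional to $E[\sigma(sX-v)]=0$. The new second moment matrix is at most

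$$
\frac{E[(sX-v)(sX-v)']}{E[\sigma^2]}=\frac{s^2I+vv'}{E[\sigma^2]}.
$$

The variables $1,X_1,\dots,X_m$ are orthonormal, so Bessel's inequality gives $s^2+|v|^2\le E[\sigma^2]$. The matrix above is therefore at most $I$. □

We write $X^\sigma$ for the variable that equals $x_i^\sigma$ when $X=x_i$. For $\sigma>0$ and every $\psi\ge0$, the lemma gives

$$
Z(\psi)\le E[\sigma^2\psi(X^\sigma)]\,/\,E[\sigma^2].\tag{4}
$$

## 3 Bounds on Expectations. The Prékopa–Leindler Inequality

We perturb the payoff and reweight its extremal distribution. The weights are chosen so that, to first order, the contributions of all atoms change at the same relative rate. The second order term then has a definite sign. Proving Prékopa's theorem for integrals through a second variation is an idea of Brascamp and Lieb [5]; see also Ball, Barthe and Naor [1].

We use an elementary criterion.

**(C)** *Let $g$ be continuous on $[0,1]$. If for each $t\in(0,1)$ there is a $\lambda$ with $g(t+\tau)\le g(t)+\lambda\tau+o(\tau^2)$, then $g$ is concave.*

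Otherwise, for some affine $\ell$ and small $\delta>0$, the function $g(t)-\ell(t)-\delta t^2$ has an interior local minimum. Adding the inequalities for $\tau$ and $-\tau$ at that point gives $0\le-2\delta\tau^2+o(\tau^2)$, which is false.

**Proposition 1** *In the setting of Lemma 1, assume $\phi>0$. Let $d$ be any function of $X$, and put $\lambda=E[d]/Z(\phi)$. There are functions $z$ and $u$ of $X$, with $E[z]=0$, such that:*

**(a)** $d+2u+2fz=\lambda f$, *and* $E[u+fz]=0$.

**(b)** *For $\sigma=1+\tau z$ and small $|\tau|$, we have* $\nabla q(X)'(X^\sigma-X)=2\tau u/\sigma$.

**(c)** $D:=E[fz^2+2zu]\ge0$.

**Proof:**

**(a)** On the finite dimensional space of functions of $X$, with inner product $E[z_1z_2]$, define

$$
Tz=(A-Y'\bar Y)z+Y'E[zY].
$$

Since $f>0$, we have $|Y|^2<A$ and $|\bar Y|^2<A$, so $A-Y'\bar Y>0$. Thus $T$ is self-adjoint and positive definite. Moreover $T1=A$.

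Let $z$ solve $2Tz=\lambda f-d$. The right side has mean zero, so $A\,E[z]=E[Tz]=0$. Put

$$
u=\omega z+Y'E[zY].
$$

By (3), $f+\omega=A-Y'\bar Y$, and so $u+fz=Tz$. This gives both identities.

**(b)** We have $E[\sigma]=1$ and

$$
X^\sigma-X=-\tau\,(zX+E[zX])/\sigma.
$$

Take the inner product with $-2GY$. The claim follows because $E[z]=0$ implies $G\,E[zX]=E[zY]$.

**(c)** We have $D=E[(f+2\omega)z^2]+2|E[zY]|^2$, and

$$
f+2\omega=|Y-\bar Y|^2+A-|\bar Y|^2>0.\qquad\square
$$

**Theorem 1 (Prékopa–Leindler inequality for moment bounds)**

**(a)** *Let $0<t<1$, and let $\phi,\phi_0,\phi_1:R^m\to[0,\infty)$ satisfy $\phi((1-t)x+ty)\ge\phi_0(x)^{1-t}\phi_1(y)^t$ for all $x,y$. Then*

$$
Z(\phi)\ge Z(\phi_0)^{1-t}Z(\phi_1)^t.
$$

**(b)** *If $F:R^m\times R^n\to[0,\infty)$ is log-concave, then so is $\theta\mapsto Z(F(\cdot,\theta))$.*

**Proof:**

**(a)** We first treat a smooth family. Let $F=e^{-W}$, where $W:R^m\times R\to R$ is convex, continuously differentiable, and tends to $\infty$ at infinity. We claim that $V(s)=Z(F(\cdot,s))$ is log-concave on $[0,1]$.

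The function $V$ is continuous, since $F$ is uniformly continuous. It is positive, since every feasible distribution has $P(|X|^2\le2m)\ge1/2$.

Fix $s\in(0,1)$. Apply Lemma 1 to $F(\cdot,s)$, and Proposition 1 with $d=\partial_sF(X,s)$. The quadratic $q$ touches $F(\cdot,s)$ from below at every atom, so $\nabla_xF(X,s)=\nabla q(X)$. Let $\sigma=1+\tau z$. Concavity of $\log F$ and Proposition 1(b) give

$$
F(X^\sigma,s+\tau)\le f\exp\Big(\frac{\tau d+2\tau u/\sigma}{f}\Big).
$$

Multiply by $\sigma^2=\exp(2\tau z-\tau^2z^2+O(\tau^3))$, expand $1/\sigma$, and use Proposition 1(a):

$$
\sigma^2F(X^\sigma,s+\tau)\le f\exp\Big(\lambda\tau-\tau^2\Big(z^2+\frac{2zu}{f}\Big)+O(\tau^3)\Big).
$$

There are finitely many atoms, and $E[\sigma^2]\ge1$. Hence (4) yields

$$
V(s+\tau)\le e^{\lambda\tau}\big(V(s)-\tau^2D+O(\tau^3)\big).
$$

Since $D\ge0$, criterion (C) shows that $\log V$ is concave.

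We turn to the general case, and may assume $Z(\phi_0),Z(\phi_1)>\delta>0$. For $j=0,1$, let $\tilde q_j$ and $K_j$ be given by (A) for $\phi_j$. Let $H$ be the convex hull of the two compact sets

$$
\{(x,\,j,\,-\log\tilde q_j(x)):x\in K_j\},\qquad j=0,1.
$$

Define $W(x,s)=\min\{w:(x,s,w)\in H\}$, with $\min\emptyset=\infty$. This function is convex and lower semicontinuous, with compact domain. Clearly $e^{-W(\cdot,j)}\ge\tilde q_j\chi_{K_j}$.

Because $-\log\tilde q_j$ is convex on $K_j$, every $(x,t,w)\in H$ satisfies $e^{-w}\le\tilde q_0(x_0)^{1-t}\tilde q_1(x_1)^t$ for some $x_j\in K_j$ with $x=(1-t)x_0+tx_1$. The hypothesis therefore gives $e^{-W(\cdot,t)}\le\phi$.

The Moreau envelopes

$$
W_k(v)=\min_{\tilde v\in R^{m+1}}\{W(\tilde v)+k|v-\tilde v|^2\}
$$

satisfy the assumptions of the smooth case, and increase to $W$. Thus

$$
Z(e^{-W_k(\cdot,t)})\ge(Z(\phi_0)-\delta)^{1-t}(Z(\phi_1)-\delta)^t.
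$$

Let $k\to\infty$, using (B), and then let $\delta\to0$.

**(b)** Apply (a) to the sections of $F$ at $\theta_0$, $\theta_1$ and $(1-t)\theta_0+t\theta_1$. □

The inequality in (a) is preserved under infima of functionals. Theorem 1 thus remains true when $(M,\Gamma)$ is only known to lie in a given set of pairs with $\Gamma\succ0$.

## 4 Bounds on Probabilities. Sharp Inequalities

Theorem 1 shows that $Z(S)$ is log-concave under Minkowski combinations. In this section we obtain the sharp form of this statement, and then add unimodality.

### 4.1 Chebyshev Bounds

The next proposition plays the role of Minkowski's first inequality.

**Proposition 2** *Let $K$ be a convex body with $r(K)>0$. There are vectors $a_1,\dots,a_k$ and weights $w_1,\dots,w_k>0$ such that:*

**(a)** *Each $a_i$ is, up to positive scaling, the only outer normal of $K$ at some boundary point.*

**(b)** *For every convex body $L$ with $r(L)>0$, the ratios $\rho_i=h_L(a_i)/h_K(a_i)$ satisfy*

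$$
\frac{r(L)}{r(K)}\le1+\sum_{i=1}^kw_i(\rho_i-1),\qquad\qquad\frac{r(L)}{r(K)}\le\prod_{i=1}^k\rho_i^{\,w_i}.\tag{5}
$$

**Proof:**

**(a)** Apply Lemma 1 to $\chi_{\operatorname{int}K}$. We have $q\le1$, and $q=1$ at some atom, so $A=1$. Hence the only atom in $\operatorname{int}K$ is $x_0=c$, where $Y$ takes the value $y_0=0$. At the other atoms $x_1,\dots,x_k$, it takes values $y_i$ with $|y_i|=1$. Here $k\ge1$, since $\operatorname{Cov}(X)=I$.

Let $p_i$ be the probabilities, and let $\varepsilon=1-p_0$. Then $r(K)^2=p_0/\varepsilon$.

The ellipsoid $\{q\ge0\}$ lies in $K$ and has $x_1,\dots,x_k$ on its boundary. These points are therefore on the boundary of $K$. A hyperplane that supports $K$ at $x_i$ also supports the ellipsoid, so its outer normal is $a_i=Gy_i$.

**(b)** Put $\kappa_{ij}=1-y_i'y_j\ge0$. For $i\ge1$, (3) gives

$$
\omega_i=h_K(a_i)=\sum_{j=0}^kp_j\kappa_{ij}=p_0+\sum_{j=1}^kp_j\kappa_{ij}.\tag{6}
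$$

For the points of Lemma 2, we have $Gx_i^\sigma=(E[\sigma]y_i-E[\sigma Y])/\sigma_i$. Therefore

$$
a_i'x_i^\sigma=\frac1{\sigma_i}\sum_{j=0}^kp_j\kappa_{ij}\sigma_j\qquad(i\ge1,\ \sigma_i>0).\tag{7}
$$

Consider the symmetric matrix

$$
N_{ij}=p_i\,h_L(a_i)\,\delta_{ij}-p_ip_j\kappa_{ij},\qquad1\le i,j\le k,
$$

whose off-diagonal entries are nonpositive.

We claim that $N\succ0$. Otherwise, the Perron–Frobenius theorem gives a nonnegative eigenvector $(\sigma_1,\dots,\sigma_k)$ with a nonpositive eigenvalue. Set $\sigma_0=0$. By (7), $a_i'x_i^\sigma\ge h_L(a_i)$ whenever $\sigma_i>0$. Lemma 2 then gives a feasible distribution that avoids $\operatorname{int}L$, contrary to $r(L)>0$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. With $p=(p_1,\dots,p_k)'$, define

$$
\sigma_0=1,\qquad(\sigma_1,\dots,\sigma_k)'=p_0N^{-1}p>0.
$$

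Equivalently,

$$
\rho_i\omega_i\sigma_i=\sum_{j=0}^kp_j\kappa_{ij}\sigma_j,\qquad i=1,\dots,k.\tag{8}
$$

By (7), none of $x_1^\sigma,\dots,x_k^\sigma$ lies in $\operatorname{int}L$. From here on, sums run from $1$ to $k$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
r(L)^2\le\frac{p_0}{\sum_ip_i\sigma_i^2}\le\frac{r(K)^2}{\bar\sigma^2},\qquad\text{where }\ \bar\sigma=\frac1\varepsilon\sum_ip_i\sigma_i.\tag{9}
$$

Set $w_i=p_i\omega_i/(p_0\varepsilon)$. These weights do not depend on $L$.

Let $e=(1,\dots,1)'$. By (6),

$$
e'Ne=p_0\varepsilon\Big(1+\sum_iw_i(\rho_i-1)\Big).
$$

Since $(p'N^{-1}p)(e'Ne)\ge(p'e)^2=\varepsilon^2$, we have $1/\bar\sigma\le e'Ne/(p_0\varepsilon)$. With (9), this proves the first inequality in (5).

For the second, divide (8) by $\omega_i$. By (6), the right side becomes an average of the $\sigma_j$. Since $\sigma_0=1$, Jensen's inequality gives

$$
\omega_i(\log\rho_i+\log\sigma_i)\ge\sum_jp_j\kappa_{ij}\log\sigma_j.
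$$

Multiply by $p_i$ and sum over $i$. As $\sum_ip_i\kappa_{ij}=\omega_j-p_0$, we obtain

$$
p_0\sum_jp_j\log\sigma_j\ge-\sum_ip_i\omega_i\log\rho_i.
$$

By Jensen's inequality again, $\log\bar\sigma\ge-\sum_iw_i\log\rho_i$. Now apply (9). □

**Theorem 2 (Ehrhard and logarithmic inequalities)** *Let $0<t<1$.*

**(a)** *For any sets $S_0,S_1\subseteq R^m$ with $r(S_0),r(S_1)>0$,*

$$
r\big((1-t)S_0+tS_1\big)\ge(1-t)\,r(S_0)+t\,r(S_1).
$$

*Equality holds for half-spaces with a common outer normal.*

**(b)** *Let the mean be the origin, and let $K_0,K_1$ be convex bodies with $r(K_0),r(K_1)>0$. Then*

$$
r\big(\{x:\ a'x\le h_{K_0}(a)^{1-t}h_{K_1}(a)^t\ \ \forall a\}\big)\ge r(K_0)^{1-t}\,r(K_1)^t.
$$

**Proof:** By (A), it suffices to prove (a) for convex bodies $K_0,K_1$. We treat the two parts together. Let $m_t$ denote the weighted arithmetic mean in (a), and the weighted geometric mean in (b). In both cases the set on the left is

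$$
K=\{x:\ a'x\le m_t(h_{K_0}(a),h_{K_1}(a))\ \text{ for all }|a|=1\}.
$$

It is a convex body with $0$ in its interior.

Suppose $s\ge1$ and $r(sK)>0$. Apply Proposition 2 to $sK$. By compactness of the sphere, some defining inequality is tight at each boundary point. Proposition 2(a) then implies

$$
h_{sK}(a_i)=s\,m_t(h_{K_0}(a_i),h_{K_1}(a_i)).
$$

So the $m_t$-mean of the two ratios $\rho_i$, for $L=K_0$ and $L=K_1$, is $1/s\le1$. Taking the $m_t$-mean of the corresponding inequality in (5) gives

$$
r(sK)\ge m_t(r(K_0),r(K_1))>0.\tag{10}
$$

It remains to show that $r(K)>0$. By Chebyshev's inequality, $r(sK)>0$ for large $s$. Let $s_0=\inf\{s\ge1:r(sK)>0\}$. By (10) and (B), $r(s_0K)>0$. By (A), some convex body in $\operatorname{int}(s_0K)$ has a positive bound, and that body lies in $sK$ for some $s<s_0$. Therefore $s_0=1$.

The case of equality is Cantelli's inequality. □

Half-spaces realize every pair of finite positive values of $r$. So (a) is the strongest possible bound in terms of $Z(S_0)$, $Z(S_1)$ and $t$.

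### 4.2 Unimodal Distributions

Let $\alpha>0$. A random vector is *$\alpha$-unimodal about $x_*$* if it is distributed as $x_*+U^{1/\alpha}\xi$, where $U$ is uniform on $(0,1)$ and independent of $\xi$ (Olshen and Savage [14]). For $\alpha=m$, this class contains all densities that are nonincreasing along rays from $x_*$. The case $\alpha=m=1$ is the setting of Gauss's inequality.

We return to general $M$ and $\Gamma$. The constraints in (1) then say that $\xi$ has mean $\nu$ and covariance at most $\Gamma_\alpha$, where

$$
\nu=\frac{\alpha+1}{\alpha}(M-x_*),\qquad\Gamma_\alpha=\frac{\alpha+2}{\alpha}\big(\Gamma+(M-x_*)(M-x_*)'\big)-\nu\nu'.
$$

Let $Z_\alpha(K)$ be the infimum of the probability of $K$ over these distributions. The nondegeneracy condition $\Gamma_\alpha\succ0$ below always holds when $x_*=M$.

**Theorem 3 (Brunn–Minkowski inequality for Gauss bounds)** *Assume $\Gamma_\alpha\succ0$. If $K_0,K_1$ are convex sets that contain $x_*$ in their interiors, and $0<t<1$, then*

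$$
Z_\alpha\big((1-t)K_0+tK_1\big)^{1/\alpha}\ge(1-t)\,Z_\alpha(K_0)^{1/\alpha}+t\,Z_\alpha(K_1)^{1/\alpha}.
$$

*The exponent $1/\alpha$ cannot be increased.*

**Proof:** Change coordinates so that $x_*=0$ and $\Gamma_\alpha=I$. Then $\xi=\nu+X$ with $X$ feasible. Let $\|\cdot\|_K$ be the gauge of $K$. Integrating over $U$ gives

$$
Z_\alpha(K)=Z(\phi_K),\qquad\phi_K(x)=\min\{1,\|\nu+x\|_K^{-\alpha}\}.
$$

We may assume that $K_0,K_1$ are convex bodies. To see this, intersect $(1-\delta)\overline K$ with the ball of radius $R$. The resulting body $L\subseteq K$ has $\phi_L\ge(1-\delta)^\alpha\phi_K$ where $|\nu+x|\le R$. The remaining region has probability at most $(m+|\nu|^2)/R^2$.

Put $K_s=(1-s)K_0+sK_1$ and $V(s)=Z(\phi_{K_s})$. As in Theorem 1, $V$ is positive and continuous. Fix $s\in(0,1)$ and apply Lemma 1 to $\phi_{K_s}$. We define a number $\beta$ at each atom $x$.

*Case 1: $\|\nu+x\|_{K_s}>1$.* Choose $a$ with $a'(\nu+x)=1$ and $h_{K_s}(a)=1/\|\nu+x\|_{K_s}$. The support function is affine in $s$, so we can define $\beta$ by $h_{K_{s+\tau}}(a)=h_{K_s}(a)(1+\tau\beta)$. For $\tilde x$ near $x$ and small $|\tau|$,

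$$
\phi_{K_{s+\tau}}(\tilde x)\le f\,\Big(\frac{1+\tau\beta}{1+a'(\tilde x-x)}\Big)^\alpha.
$$

For $\tau=0$, the right side touches $q$ from above at $x$. Hence $\nabla q(x)=-\alpha fa$.

*Case 2: $\|\nu+x\|_{K_s}\le1$.* Here $f=1$, so $x$ maximizes $q$ and $\nabla q(x)=0$. Set $\beta=0$.

Apply Proposition 1 with $d=\alpha f\beta$, and put $\gamma=2u/(\alpha f)$. In Case 2, Proposition 1(b) gives $u=\gamma=0$. In both cases, with $\sigma=1+\tau z$,

$$
\alpha(\beta+\gamma)=\lambda-2z,\qquad\phi_{K_{s+\tau}}(X^\sigma)\le f\,\Big(\frac{1+\tau\beta}{1-\tau\gamma/\sigma}\Big)^\alpha.
$$

Expanding logarithms gives $\sigma^2\phi_{K_{s+\tau}}(X^\sigma)\le f\exp(\lambda\tau+\tau^2J+O(\tau^3))$, where

$$
\begin{aligned}
J&=-z^2-\alpha\gamma z+\frac\alpha2(\gamma^2-\beta^2)\\
&=-z^2-\alpha\gamma z+\gamma(\lambda-2z)-\frac{(\lambda-2z)^2}{2\alpha}.
\end{aligned}
$$

Use $\alpha f\gamma=2u$, and then Proposition 1(a) and (c):

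$$
E[fJ]=-\Big(1+\frac2\alpha\Big)D+\frac{2\lambda}{\alpha}E[u+fz]-\frac{\lambda^2V(s)}{2\alpha}\le-\frac{\lambda^2V(s)}{2\alpha}.
$$

By (4) and $E[\sigma^2]\ge1$,

$$
V(s+\tau)^{1/\alpha}\le V(s)^{1/\alpha}\exp\Big(\frac{\lambda\tau}\alpha-\frac{\lambda^2\tau^2}{2\alpha^2}+O(\tau^3)\Big)=V(s)^{1/\alpha}\Big(1+\frac{\lambda\tau}{\alpha}+O(\tau^3)\Big).
$$

Criterion (C) shows that $V^{1/\alpha}$ is concave.

For the last statement, let $B$ be the unit ball. An admissible $\xi$ with finite support that avoids $0$ shows that $Z_\alpha(sB)=O(s^\alpha)$ as $s\to0$. If $Z_\alpha(sB)^\eta$ is concave on $(0,1]$, it is at least $sZ_\alpha(B)^\eta$ there. This forces $\eta\le1/\alpha$. □

**Applications in probability.** Let $C\subseteq R^m\times R^n$ be convex, and put $S(\theta)=\{x:(x,\theta)\in C\}$. Then $S((1-t)\theta_0+t\theta_1)\supseteq(1-t)S(\theta_0)+tS(\theta_1)$, so Theorems 2(a) and 3 apply.

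**Corollary 1 (Joint chance constraints)**

**(a)** *The constraint $Z(S(\theta))\ge1-\varepsilon$, with $0<\varepsilon<1$, is jointly convex in $\theta$ and $\sqrt{(1-\varepsilon)/\varepsilon}$.*

**(b)** *If $\Gamma_\alpha\succ0$, then $Z_\alpha(S(\theta))^{1/\alpha}$ is concave on $\{\theta:x_*\in\operatorname{int}S(\theta)\}$. On this set, unimodal joint chance constraints are convex at every risk level.*

By (a), the minimum of a convex cost under such a constraint is a convex function of $\sqrt{(1-\varepsilon)/\varepsilon}$.

Theorem 2(b) also covers some constraints that are not jointly convex. Suppose $S(\theta)=\{x:a_i'(x-M)\le b_i(\theta)\ \forall i\}$, where the $b_i$ are merely positive and log-concave. Applying the theorem to convex bodies inside $S(\theta_0)$ and $S(\theta_1)$, and using (A), shows that $r(S(\theta))$ is log-concave.

## 5 Optimization of Bounds. Algorithms and Limits.

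### 5.1 Several Periods and an Efficient Algorithm

Suppose that in each period $j=1,\dots,n$ a decision $\theta_j$ is taken, and then a vector $X_j$ is observed. Given the past, $X_j$ may have any finitely supported distribution with mean $M_j$ and covariance at most $\Gamma_j\succ0$. Let $Z_j$ be the corresponding bound.

For a payoff $F(\theta_0,\theta_1,x_1,\dots,\theta_n,x_n)$ with parameter $\theta_0$, the guaranteed value after a history $H$ is given by

$$
V_n=F,\qquad V_{j-1}(H)=\sup_{\theta_j}Z_j\big(V_j(H,\theta_j,\cdot)\big).\tag{11}
$$

**Theorem 4**

**(a)** *If $F$ is bounded and log-concave, then every $V_j$, and every function maximized in (11), is log-concave.*

**(b)** *In one period, let $\Theta$ be a nonempty polytope, and let*

$$
\phi_\theta(x)=\max\Big\{0,\ \min_{1\le i\le k}\big(b_i(\theta)-a_i'x\big)\Big\},
$$

*where the $b_i$ are affine and all data are rational. A point of $\Theta$ that maximizes $Z(\phi_\theta)$ to within an additive error $\delta\in(0,1)$ can be found in time polynomial in the input size and $\log(1/\delta)$.*

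**Proof:**

**(a)** Use backward induction. Log-concavity is preserved by $Z_j$, by Theorem 1(b), and also by partial maximization. Boundedness only serves to keep the suprema finite.

**(b)** Translate so that $M=0$, and keep $\Gamma$ as given. Let $v(b)$ be the bound for the vector $b=(b_1,\dots,b_k)'$. Then

$$
v(b)=\min\Big\{\sum_{i=1}^k\max(0,\,b_ip_i-a_i'w_i):\ \begin{bmatrix}\Sigma_i&w_i\\w_i'&p_i\end{bmatrix}\succeq0,\ \ \sum_{i=1}^k\begin{bmatrix}\Sigma_i&w_i\\w_i'&p_i\end{bmatrix}=\begin{bmatrix}\Gamma&0\\0&1\end{bmatrix}\Big\}.
$$

In one direction, split a feasible distribution by the minimizing index, apply Jensen's inequality, and add unused covariance to $\Sigma_1$. In the other, put mass $p_i$ at $w_i/p_i$ whenever $p_i>0$. The feasible region is bounded, and equal blocks give a strictly feasible point. Hence $v$ can be evaluated to polynomially many bits in polynomial time.

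The function $v$ is log-concave by Theorem 1. It is nondecreasing and 1-Lipschitz in the maximum norm. With $R=\sum_i(1+a_i'\Gamma a_i)$,

$$
\min_ib_i-R\le v(b)\le\max(0,\min_ib_i).\tag{12}
$$

Since $v$ may vanish on most of the feasible region, we work with its level sets. For $\gamma>0$ and $e=(1,\dots,1)'$, let

$$
s_\gamma(b)=\min\{s:v(b+se)\ge\gamma\}.
$$

This function is finite, convex and 1-Lipschitz. By (12), $v(b+se)\ge2\gamma$ at $s=s_\gamma(b)+\gamma+R$. Log-concavity along the line then gives

$$
\big|v(b+(s_\gamma(b)\pm h)e)-\gamma\big|\ge\frac{\gamma h}{2(\gamma+R)},\qquad0<h\le\gamma+R.
$$

So bisection evaluates $s_\gamma$ to polynomially many bits in polynomial time.

A convex function with such an evaluation oracle can be approximately minimized over a rational polytope in polynomial time [8, Theorem 4.3.13]. We obtain $\theta\in\Theta$ and a number $\hat s$ within $\delta/8$ of both $s_\gamma(b(\theta))$ and its minimum over $\Theta$. If $\hat s>\delta/8$, the optimal value is below $\gamma$. Otherwise $v(b(\theta))\ge\gamma-\delta/4$. Binary search for $\gamma$ over multiples of $\delta/4$, in the range given by (12), completes the proof. □

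**Applications in finance.** Let $X_j$ be the increments of discounted asset prices, with $M_j=0$. Without decisions, $V_0$ in (11) is the lowest price over all finite martingale trees with the given bounds on conditional covariances.

Positive parts of concave functions are log-concave, as are their products with indicators of convex sets. This covers digital options on boxes, call spreads, butterflies, calls on the worst of several assets, and their discretely monitored knock-out versions. For each of them, the optimal lower price is jointly log-concave in the initial prices, strikes and barriers. This answers **(F1)** for these contracts.

Theorem 4(b) maximizes the worst-case value of a piecewise linear concave profit under limited liability. This objective is in general not concave.

### 5.2 The Limits of the Theory.

Nonnegativity and higher moments are the two sources of computational hardness identified in [15]. Each of them also breaks Theorem 1, already for $m=1$.

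**Theorem 5**

**(a)** *For no $\eta>0$ can the conclusion of Theorem 1(b) be strengthened to concavity of $Z(F(\cdot,\theta))^\eta$ on its support, even if $F$ is affine on its convex support.*

**(b)** *Theorem 1 fails for nonnegative random variables with mean $1$ and variance at most $1$.*

**(c)** *Given the first four standard normal moments, there are two intervals with positive lower probability bounds whose Minkowski average has bound zero.*

**Proof:** Write $\Psi(b)=b^2/(1+b^2)$.

**(a)** For $a\ge0$ and $b>0$, let

$$
F(x,a,b)=(a+b-x)\chi_{\{x<b\}}=\max(0,b-x)+a\chi_{\{x<b\}}.
$$

By the inequalities of Jensen and Cantelli, the centered distribution on $\{b,-1/b\}$ minimizes both terms. So the bound is $V=b+a\Psi(b)$.

At $(0,b)$, in the direction $(1/\Psi(b),1)$, the derivatives are $V'=2$ and $V''=4/(b(1+b^2))$. Thus $(V^\eta)''$ has the sign of $4/(1+b^2)-4(1-\eta)$, which is positive for small $b$.

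**(b)** The optimal lower bound on $P(X<b)$ is $1-1/b$ for $1<b\le2$, and $\Psi(b-1)$ for $b\ge2$. These are the Markov and Cantelli bounds, attained on $\{0,b\}$ and $\{1-1/(b-1),b\}$ respectively. At $b=2$ the slope jumps up from $1/4$ to $1/2$, so the bound is not log-concave in $b$.

**(c)** The polynomial $(0.81-(x-1)^2)(x+2)^2$ is bounded above, and is nonpositive outside $[0.1,1.9]$. Its expectation is $0.81\cdot5-4>0$. So $[0.1,1.9]$ has a positive bound, and by symmetry so does $[-1.9,-0.1]$.

Their average is $[-0.9,0.9]$. Let $X$ be symmetric, with $X^2\in\{0.9,21\}$ and $E[X^2]=1$. Then $\operatorname{Var}(X^2)=0.1\cdot20=2$, so $X$ has the required four moments. It never lies in $[-0.9,0.9]$. □

## 6 Conclusions

The optimal mean–covariance bound on $R^m$ satisfies the Prékopa–Leindler inequality. For sets with positive bounds it satisfies a sharp Ehrhard inequality and, for convex bodies, a logarithmic inequality. Under nondegenerate $\alpha$-unimodality, it satisfies the Brunn–Minkowski inequality of dimension $\alpha$ for convex neighborhoods of the mode. All four results come from one reweighting of the extremal distribution, whose feasibility is Bessel's inequality.

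Thus the convexity that log-concave distributions bring to stochastic optimization is also available when only means and covariances are known. We leave open the full classification of the equality cases, a version of Theorem 3 for general log-concave payoffs, and the question of whether Theorem 1 holds for some special sequences of higher moments.

## References

[1] K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119:41–63, 2003.

[2] D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15:780–804, 2005.

[3] C. Borell. The Ehrhard inequality. *Comptes Rendus Mathématique*, 337:663–666, 2003.

[4] K. J. Böröczky, E. Lutwak, D. Yang, and G. Zhang. The log-Brunn–Minkowski inequality. *Advances in Mathematics*, 231:1974–1997, 2012.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

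[6] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

[7] L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, 51:543–556, 2003.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] G. A. Hanasusanto, V. Roitch, D. Kuhn, and W. Wiesemann. Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65:751–767, 2017.

[10] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1963.

[11] L. Leindler. On a certain converse of Hölder's inequality II. *Acta Scientiarum Mathematicarum (Szeged)*, 33:217–223, 1972.

[12] B. Li, R. Jiang, and J. L. Mathieu. Ambiguous risk constraints with moment and unimodality information. *Mathematical Programming*, 173:151–192, 2019.

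[13] A. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31:1001–1014, 1960.

[14] R. A. Olshen and L. J. Savage. A generalized unimodality. *Journal of Applied Probability*, 7:21–34, 1970.

[15] I. Popescu and D. Bertsimas. Moment problems via semidefinite programming: Applications in probability and finance. Manuscript, January 2000.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[17] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3:147–162, 1957.

[18] H. Shen and R. Jiang. Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486, 2021.

[19] L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49:52–64, 2007.

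[20] B. P. G. Van Parys, P. J. Goulart, and D. Kuhn. Generalized Gauss inequalities via semidefinite programming. *Mathematical Programming*, 156:271–302, 2016.

[21] W. Xie and S. Ahmed. On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28:1151–1182, 2018.

[22] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198, 2013.
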